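\documentclass[oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vcdim}{VC-dim}

\begin{document}

\title[VC-Dimension of Metric Balls on Surfaces]{VC-Dimension of Metric Balls on Surfaces:\\ Sharp Dependence on the Genus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{VC-dimension, distance ball, genus, hyperbolic surface, conformal metric, higher-order Voronoi diagram}

\begin{abstract}
We determine, up to an additive constant, how many points metric balls can shatter on a closed orientable surface of genus $h$. The maximum over all Riemannian metrics is
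\[
\log_2h+\tfrac52\log_2\log_2h+O(1).
\]
The same formula holds for hyperbolic metrics, for unit balls within any prescribed conformal class, and for graphs of genus at most $h$. For balls of a single radius on hyperbolic surfaces, the coefficient $5/2$ drops to $2$. The upper bound previously available from excluded minors is of order $\sqrt h$. Our upper bound extends Euler's inequality from pairs to subsets of every size, and our examples are built from an efficient covering of the Boolean lattice.
\end{abstract}

\maketitle

\section{Introduction}

A good fit to a sample says little if every other labeling of the sample could have been fitted equally well. The Vapnik-Chervonenkis (VC) dimension of a hypothesis class is the largest sample size at which this can happen, and it governs how much data is needed to learn the class \cite[Theorem 6.8]{SB14}. For classifiers which ask whether a point lies in a metric ball, it is an invariant of the underlying geometry.

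Euclidean balls in dimension $d$ have VC-dimension $d+1$ \cite{Dud79}. Do, Bhusal, Miller, Merkurjev and Wojtowytsch \cite{DBMMW26} show that the value is $d+1$ in hyperbolic space and $d+2$ on the sphere, but that dimension alone gives no bound on general manifolds. If $d\geq3$, a conformal change of any metric makes the VC-dimension of unit balls as large as desired. If $d=2$, they change the topology instead and shatter $n$ points on a surface of genus about $n2^{n-1}$ \cite[Theorem 3.13]{DBMMW26}. They leave open how large the VC-dimension can be on manifolds of constant curvature, both for variable radius and for a fixed large radius \cite[Section 3.4]{DBMMW26}.

We find out how far their two-dimensional example can be improved, and we answer both versions of their question for closed orientable surfaces, up to an additive constant. Our results are as follows.

\begin{enumerate}
\item On a surface of genus $h$, at most $(2k-1)n+(k^2-1)(2h-2)$ of the $k$-element subsets of an $n$-point set are cut out by balls, for $1\leq k<n$ and any metric.

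\item The smallest genus in which balls can shatter $n$ points is of order $2^n/n^{5/2}$. The genus in \cite{DBMMW26} can thus be reduced by a factor of order $n^{7/2}$, and by no more.

\item This order is attained in constant curvature $-1$. It is also attained by unit balls in every conformal class, and by unweighted graphs.

\item If the curvature is $-1$ and the radius is fixed, the smallest genus is of order $2^n/n^2$.
\end{enumerate}

Section \ref{section upper} states the upper bounds and Section \ref{section lower} the matching constructions. Table \ref{table summary} collects the resulting VC-dimensions. Section \ref{section applications} contains consequences for Fermat metrics and unions of balls. The longer proofs are in the appendix.

\subsection{Concepts and Conventions}

We write $\Sigma_h$ for the closed connected orientable surface of genus $h$. Riemannian metrics are smooth, and a hyperbolic metric has constant curvature $-1$. Graphs are finite and connected, with positive edge weights and the shortest path distance on their vertices. We use \cite{MT01} for embedded graphs and \cite{Bus92} for hyperbolic surfaces.

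As in \cite{DBMMW26}, $\B$ is the class of all closed balls and $\B_r$ the class of closed balls of radius $r$. A \emph{trace} of a class on a finite set $S$ is the intersection of $S$ with a member of the class. The set $S$ is \emph{shattered} if all of its subsets are traces. Enlarging a closed ball or shrinking an open ball slightly does not change its trace, and in our constructions no point of $S$ lies on the boundary of a ball. All results therefore hold for open balls as well. Implied constants are universal unless stated otherwise.

\section{VC-dimension of Metric Ball Classifiers: Upper Bounds}\label{section upper}

\subsection{Graphs and excluded minors}

Shattering involves finitely many distances, so a surface can be replaced by a graph drawn on it.

\begin{lemma}\label{lemma graph}
Let $S$ and $Y$ be non-empty finite subsets of a Riemannian surface $(\Sigma_h,g)$. There is a graph $G\subseteq\Sigma_h$ with geodesic edges, weighted by length, whose vertices include $S\cup Y$ and which satisfies $d_G(y,s)=d_g(y,s)$ for all $y\in Y$ and $s\in S$.
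\end{lemma}

For graphs, the following is known.

\begin{proposition}\cite{CEV07,BT15}
In a graph without a $K_t$-minor, $\vcdim(\B)\leq t-1$.
\end{proposition}

By Euler's formula, a simple graph with $n\geq3$ vertices on $\Sigma_h$ has at most $3n+6h-6$ edges. Consequently, every Riemannian metric on $\Sigma_h$ satisfies
\begin{equation}\label{eq heawood}
\vcdim(\B)\leq\frac{7+\sqrt{1+48h}}2.
\end{equation}
This gives $4$ on the sphere and $7$ on the torus. We are not aware of an earlier bound of smaller order in $h$. Related counting results for unweighted graphs of bounded genus either depend on the radius \cite{JR24} or concern connected vertex sets and leave the dependence on the genus unspecified \cite{KPPS25}.

\subsection{General surfaces}

The bound \eqref{eq heawood} only uses two-point traces. We show that Euler's inequality has a counterpart for traces of every size.

\begin{theorem}\label{theorem count}
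Consider a Riemannian metric on $\Sigma_h$, or a graph which embeds in $\Sigma_h$. Let $S$ be a set of $n$ points and $1\leq k<n$. Then the number of $k$-element traces of $\B$ on $S$ is at most
\[
\Phi(n,k):=(2k-1)\,n+(k^2-1)(2h-2).
\]
\end{theorem}

Note that $\Phi(n,2)=3n+6h-6$. Larger values of $k$ already help in genus $3$: there $\Phi(9,3)=77<\binom93$, so the VC-dimension is at most $8$, while \eqref{eq heawood} gives $9$. In genus $100$, we have $\Phi(16,6)=7106<\binom{16}6$, which lowers the bound from $38$ to $15$.

Traces of size $k$ correspond to regions of the order-$k$ Voronoi diagram. In the Euclidean plane these were counted by Lee \cite{Lee82}, whose formula is the model for Theorem \ref{theorem count}. Bounds for triangulated surfaces in terms of the number of triangles appear in \cite{CFS09}. On a general surface, a region may be disconnected or have holes and handles, so its Euler characteristic does not count it. We control this defect by the sets on which a given $s\in S$ is one of the $k$ nearest points. These sets are familiar as unions of Brillouin zones, see e.g.\ \cite{VPRS00}, and they are always connected.

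\begin{corollary}\label{corollary genus}
In the setting of Theorem \ref{theorem count}, $\B$ has at most $(h+1)n^3$ traces on a set of $n\geq2$ points. If the set is shattered, then
\[
h\geq\frac2{n^2}\binom n{\lfloor n/2\rfloor}-2=\left(\sqrt{8/\pi}+o(1)\right)\frac{2^n}{n^{5/2}}.
\]
\end{corollary}

\begin{proof}
The number of traces is at most $2+\sum_{k=1}^{n-1}\Phi(n,k)\leq2+n(n-1)^2+\frac23hn^3\leq(h+1)n^3$. For the second claim, use $\Phi(n,\lfloor n/2\rfloor)\leq n^2+hn^2/2$.
\end{proof}

\subsection{Hyperbolic surfaces and fixed radius}

If both curvature and radius are fixed, the number of traces grows only quadratically.

\begin{theorem}\label{theorem fixed}
For any hyperbolic metric on $\Sigma_h$ and any $r>0$, the class $\B_r$ has at most $12hn(n+1)+1$ traces on a set of $n$ points.
\end{theorem}

\section{VC-dimension of Metric Ball Classifiers: Lower Bounds}\label{section lower}

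\subsection{Extremal surfaces}

Our main result is that the genus required by Corollary \ref{corollary genus} and Theorem \ref{theorem fixed} is also sufficient, up to a constant factor.

\begin{theorem}\label{theorem construction}
There is a constant $C$ such that the following hold for all $n\geq192$ and all $h\geq C\,2^n/n^{5/2}$.
\begin{enumerate}
\item There is a hyperbolic metric on $\Sigma_h$ with $\vcdim(\B)\geq n$.
\item If $h\geq C\,2^n/n^2$, there are a hyperbolic metric on $\Sigma_h$ and $r>0$ with $\vcdim(\B_r)\geq n$.
\item There are an unweighted graph which embeds in $\Sigma_h$ and $r>0$ with $\vcdim(\B_r)\geq n$.
\item For every Riemannian metric $g$ on $\Sigma_h$, there is a smooth function $u>0$ such that $\vcdim(\B_1)\geq n$ with respect to $u^2g$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{corollary main}
As $h\to\infty$, the largest VC-dimension in genus $h$ is
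\[
\log_2h+\alpha\log_2\log_2h+O(1),
\]
where $\alpha$ is given by Table \ref{table summary}.
\end{corollary}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Family of spaces}&\textbf{Variable radius}&\textbf{Fixed radius}\\\hline
All Riemannian metrics on $\Sigma_h$&$5/2$&$5/2$\\
Any one conformal class on $\Sigma_h$&$5/2$&$5/2$\\
Hyperbolic metrics on $\Sigma_h$&$5/2$&$2$\\
Graphs which embed in $\Sigma_h$&$5/2$&$5/2$\\\hline
\end{tabular}
\vspace{2mm}
\caption{\label{table summary}The coefficient $\alpha$. The maximum is taken over the family of spaces and, in the last column, over the radius.}
\end{table}

\begin{proof}
Let $F(t)=2^t/t^\alpha$. For large $n$, shattering $n$ points requires $h\geq cF(n)$ with a constant $c>0$, by Corollary \ref{corollary genus} or Theorem \ref{theorem fixed}. It is possible if $h\geq CF(n)$, by Theorem \ref{theorem construction}. The claim follows since $F(t+1)/F(t)\to2$ and $F(\log_2h+\alpha\log_2\log_2h)/h\to1$.
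\end{proof}

In particular, there are hyperbolic surfaces on which $\vcdim(\B)$ exceeds $\max_r\vcdim(\B_r)$ by an arbitrarily large amount. In the hyperbolic plane, both numbers are $3$ \cite[Theorem 3.5]{DBMMW26}.

We have not optimized $C$. It remains open whether the constant $\sqrt{8/\pi}$ in Corollary \ref{corollary genus} is sharp.

\subsection{Coverings of the Boolean lattice}

The surface of \cite{DBMMW26} has a separate junction for every subset. To reach the optimal genus, a piece of bounded topology must instead realize about $n^{5/2}$ subsets. We use a sphere with four holes. Each hole leads to the points of $S$ and ranks them by distance. By moving the center and changing the radius, we can choose a threshold for each of the four rankings, subject to one linear relation. The following proposition shows that few such pieces suffice.

\begin{proposition}\label{proposition rankings}
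Let $S$ be a set of $n\geq192$ elements. There are an integer $q\geq1$, a set $\Theta$ of $O(2^{n/2})$ functions $S\to\{0,\dots,q\}$ and a list $\mathcal T$ of $O(2^n/n^{5/2})$ tuples $(\theta_1,\dots,\theta_4,\tau)\in\Theta^4\times\Z$ with the following property. Every $A\subseteq S$ can be written as
\begin{equation}\label{eq representation}
A=\bigcup_{i=1}^4\{s:\theta_i(s)\leq p_i\},\qquad p_1+p_2-p_3-p_4=\tau,
\end{equation}
for some entry of $\mathcal T$ and integers $0\leq p_i<q$. For each entry, at most $\sqrt n$ different values of $p_3+p_4$ are needed.
\end{proposition}

Most subsets have size $n/2+O(\sqrt n)$, so an increasing chain contains only $O(\sqrt n)$ typical sets. We therefore work with sequences which alternate between growing and shrinking.

\begin{definition}
An \emph{$\ell$-sawtooth} is a sequence of sets $P(0),\dots,P(\ell^2-1)$ such that
\begin{enumerate}
\item every element changes its membership at most once along the sequence, and
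\item $P(p-1)\subseteq P(p)$ whenever $p$ is not a multiple of $\ell$.
\end{enumerate}
For $0\leq i<\ell$, its $i$-th \emph{tooth} is the chain $P(i\ell)\subseteq\dots\subseteq P(i\ell+\ell-1)$.
\end{definition}

\begin{lemma}\label{lemma sawtooth}
Let $\ell\geq2$ be a power of two and $m\geq12\ell^2$. There is a family of at most $9\cdot2^m/\ell^2$ $\ell$-sawteeth on an $m$-element set such that every subset occurs in one of them.
\end{lemma}

A sawtooth has $\ell^2$ members, so the lemma is optimal up to the factor $9$. The usual random covering argument loses a logarithmic factor. We avoid this by covering the subsets of one part of the ground set many times over, and letting the other part record which of the coverings is in use. The record is updated by the Hamming code method for write-once memories \cite{RS82,CGM86}.

\section{Applications}\label{section applications}

\subsection{Fermat metrics}

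On a surface, the Fermat metric of order $p>1$ associated with a smooth positive probability density $\rho$ is $\rho^{1-p}g$, see \cite[Section 3.6]{DBMMW26}. Up to scaling, every metric conformal to $g$ has this form. By Corollary \ref{corollary main}, the worst density leads to VC-dimension $\log_2h+\frac52\log_2\log_2h+O(1)$, whatever $g$ and $p$ are.

\subsection{Unions of metric balls}

Coverage-based active learning leads to the class $\B^{k\cup}$ of unions of $k$ balls \cite[Section 5.1]{DBMMW26}. The general estimate of \cite[Lemma 3.2.3]{BEHW89} multiplies the VC-dimension by a factor of order $k\log(3k)$. On surfaces, the logarithms of $k$ and $h$ add instead.

\begin{corollary}
Every Riemannian metric on $\Sigma_h$ satisfies $\vcdim(\B^{k\cup})=O\big(k\log k+k\log(h+2)\big)$.
\end{corollary}

\begin{proof}
If $n\geq2$ points are shattered, then $2^n\leq((h+1)n^3)^k$ by Corollary \ref{corollary genus}. With $t=n/k$, this reads $2^t/t^3\leq(h+1)k^3$.
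\end{proof}

\section*{Tool Use}

This article, including its proofs, was written by the AI model Claude. No argument relies on a computer calculation.

\appendix

\section{VC-dimension: Counting Traces}

\subsection{Reduction to piecewise linear functions}

\begin{proof}[Proof of Lemma \ref{lemma graph}]
Join every $y\in Y$ to every $s\in S$ by a minimizing geodesic. If two of these segments share two points which are closer than the injectivity radius, they coincide between those points. Any two segments thus meet in finitely many points and arcs, and their union is a finite connected graph. Declare all points of $S\cup Y$ to be vertices. The graph contains a minimizing geodesic from $y$ to $s$, and no path in it can be shorter.
\end{proof}

By Lemma \ref{lemma graph}, applied with one center for each trace, it suffices to prove Theorem \ref{theorem count} for an embedded graph $G$. We now extend its distance functions to the surface in a way which has only simple ties.

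\begin{lemma}\label{lemma model}
Let $S$ be a set of vertices of a graph $G\subseteq\Sigma_h$. There are a triangulation of $\Sigma_h$ and continuous piecewise linear functions $f_s$, $s\in S$, with the following properties.
\begin{enumerate}
\item[(a)] If $v$ is a vertex of $G$ and $d_G(v,s)<d_G(v,t)$, then $f_s(v)<f_t(v)$.
\item[(b)] For $x\in\Sigma_h$ and $s\in S$, there is a path from $x$ to $s$ along which the set $\{t:f_t\leq f_s\}$ is contained in its value at $x$.
\item[(c)] If two of the functions agree at $x$, then near $x$ they agree precisely along a polygonal arc through $x$, across which their difference changes sign. If three agree at $x$, then two of their differences form affine coordinates near $x$. Four never agree.
\end{enumerate}
\end{lemma}

\begin{proof}
After subdividing its edges, $G$ is a subgraph of a simplicial triangulation $T$ of $\Sigma_h$ \cite[Chapter 3]{MT01}. Give each new edge a weight which exceeds the total weight of $G$, so that distances in $G$ are unchanged. For a vertex $v$ of $T$, set $a(v,s)=d_T(v,s)+\eps_s$. Here the $\eps_s$ are distinct, and so small that all strict inequalities between distances are preserved. For fixed $v$, the numbers $a(v,s)$ are then distinct.

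Let $\lambda_v$ be the barycentric coordinate of $v$, extended by zero. Fix $\Lambda>3(\max a-\min a)$ and define
\[
f_s(x)=\min_v\big(a(v,s)-\Lambda\lambda_v(x)\big).
\]
Call $v$ \emph{active} for $s$ at $x$ if it attains the minimum. Some coordinate of $x$ is at least $1/3$, so every active vertex satisfies $\lambda_v(x)>0$. In particular $f_s(v)=a(v,s)-\Lambda$, which proves (a).

For (b), first move in a straight line from $x$ to a vertex $v$ which is active for $s$. On the way, $\lambda_v$ increases and no other coordinate does. Hence $f_s$ decreases at least as much as any $f_t$. Next, follow a shortest path in $T$ from $v$ to $s$. If $vw$ is its first edge, the triangle inequality gives
\[
a(w,t)-a(w,s)\geq a(v,t)-a(v,s)\qquad\forall\,t\in S.
\]
Suppose that $f_t\leq f_s$ at a point of this edge. A vertex $u\in\{v,w\}$ which is active for $t$ there satisfies $a(u,t)\leq a(u,s)$. In either case $a(v,t)\leq a(v,s)$, i.e.\ $f_t(v)\leq f_s(v)$. Repeating this for each edge proves (b).

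For (c), note that functions which agree at $x$ have disjoint sets of active vertices, and that only these vertices matter near $x$. Thus at most three functions agree. If three do, then $x$ is interior to a triangle and the functions locally equal $-\Lambda\lambda_u$, $-\Lambda\lambda_v$, $-\Lambda\lambda_w$ up to constants, as required. Now consider two functions which agree at $x$. If each has a single active vertex, their difference is locally $\Lambda(\lambda_v-\lambda_u)$ plus a constant, and $x$ is interior to a triangle or to the edge $uv$. Otherwise, $x$ is interior to a triangle, and the difference is locally, up to sign, the maximum of two independent affine functions which vanish at $x$. In both cases, the zero set is an arc across which the sign changes.
\end{proof}

\subsection{Higher-order Voronoi diagrams}

We write $b_i$ for Betti numbers with real coefficients and abbreviate $\Sigma=\Sigma_h$ and $\chi=2-2h$.

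\begin{proof}[Proof of Theorem \ref{theorem count}]
Fix functions as in Lemma \ref{lemma model}. For a subset $R\subseteq S$, whose size we now call $n$, let $f_{(1)}\leq\dots\leq f_{(n)}$ be the ordered values of $f_s$, $s\in R$. For $1\leq j<n$ and $s\in R$, define
\[
\Gamma_j=\{f_{(j)}=f_{(j+1)}\},\qquad X_j=\Sigma\setminus\Gamma_j,\qquad Z_j(s)=\{f_s<f_{(j+1)}\},
\]
and set $\Gamma_0=\Gamma_n=\emptyset$. We prove by induction on $n$ that
\begin{equation}\label{eq components}
b_0(X_k)\leq\Phi(n,k)\qquad\text{for }1\leq k<n.
\end{equation}
This is vacuous for $n=1$. The set of indices of the $k$ smallest values is constant on each component of $X_k$. For $R=S$, every $k$-element trace occurs as such a set by (a). Thus \eqref{eq components} implies the theorem.

A point lies in $Z_j(s)$ if and only if at most $j$ indices $t\in R$ satisfy $f_t\leq f_s$ there. By (a) and (b), the open set $Z_j(s)$ contains $s$ and is connected.

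{\bf Step 1. Euler characteristics.} Let $c_j$ be the number of points in $\Gamma_j\cap\Gamma_{j+1}$. By (c), $\Gamma_j$ consists locally of three rays at the $c_{j-1}+c_j$ points which it shares with $\Gamma_{j-1}$ or $\Gamma_{j+1}$, and it is locally an arc elsewhere. Hence $\chi(\Gamma_j)=-(c_{j-1}+c_j)/2$. Since four functions never agree, we also have
\[
\sum_{s\in R}1_{Z_j(s)}=j-1_{\Gamma_j}-1_{\Gamma_{j-1}\cap\Gamma_j}.
\]
Refine the triangulation so that all these sets are unions of open simplices, and sum the identity over the simplices with signs $(-1)^{\dim}$. For an open subset of $\Sigma$, the signed count equals $b_0-b_1+b_2$ by Poincar\'e duality. We obtain
\[
z_j:=\sum_{s\in R}\chi(Z_j(s))=j\chi+\frac{c_j-c_{j-1}}2.
\]
As $c_0=0$, it follows that $c_j/2=\sum_{i\leq j}(z_i-i\chi)$. Therefore
\begin{equation}\label{eq euler}
\chi(X_k)=\chi+\frac{c_{k-1}+c_k}2=z_k+2\sum_{j<k}z_j-(k^2-1)\chi.
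\end{equation}

Define the \emph{exchange graph} on $R$ by joining $s\neq t$ if $f_s(x)=f_t(x)=f_{(k)}(x)$ for some $x\in\Gamma_k$. Unlike our other graphs, it may be disconnected. By (c), each of the tied functions is strictly the smallest of them at points arbitrarily close to $x$. Thus
\begin{equation}\label{eq boundary}
x\in\Gamma_k\ \text{ and }\ f_s(x)=f_{(k)}(x)\qquad\Rightarrow\qquad x\in\partial Z_k(s).
\end{equation}

{\bf Step 2. The exchange graph is connected.} In this case, \eqref{eq boundary} shows that $X_k$ and all sets $Z_j(s)\subseteq Z_k(s)$ with $j\leq k$ are proper open subsets of $\Sigma$. Their second Betti numbers vanish, so
\begin{equation}\label{eq z}
z_j=n-\sum_{s\in R}b_1(Z_j(s))\leq n\qquad\text{for }j\leq k.
\end{equation}
We claim that
\begin{equation}\label{eq b1}
b_1(X_k)\leq\sum_{s\in R}b_1(Z_k(s))=n-z_k.
\end{equation}
Each component of $X_k$ lies in exactly $k$ of the sets $Z_k(s)$ and is disjoint from the others. Hence $\omega\mapsto(1_{Z_k(s)}\,\omega)_{s\in R}$ defines a map
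\[
H^1_c(X_k)\to\bigoplus_{s\in R}H^1_c(Z_k(s))
\]
in de Rham cohomology with compact support. By Poincar\'e duality, \eqref{eq b1} follows if this map is injective.

Suppose that $1_{Z_k(s)}\,\omega=du_s$ with $u_s\in C_c^\infty(Z_k(s))$ for all $s$. Extend $u_s$ by zero and set $u=\frac1k\sum_su_s$. Then $du=\omega$ on $\Sigma$. On the connected set $Z_k(s)$, the function $u-u_s$ is therefore a constant $\kappa_s$, and by continuity $u=\kappa_s$ on $\partial Z_k(s)$. By \eqref{eq boundary}, neighbors in the exchange graph have the same constant. All constants thus equal one number $\kappa$, and $u=\kappa$ on $\Gamma_k$. Since $du$ vanishes near $\Gamma_k$, the function $u-\kappa$ has compact support in $X_k$. Hence $\omega$ is trivial in $H^1_c(X_k)$, which proves \eqref{eq b1}.

Combining \eqref{eq euler}, \eqref{eq z} and \eqref{eq b1}, we find
\[
b_0(X_k)=\chi(X_k)+b_1(X_k)\leq n+2(k-1)n-(k^2-1)\chi=\Phi(n,k).
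\]

{\bf Step 3. The exchange graph is disconnected.} Split $R$ into non-empty parts $R_1,R_2$ of sizes $n_1,n_2$ with no edge between them. At any point, the number $k_i$ of indices from $R_i$ among the $k$ smallest values does not depend on how ties are broken. It is therefore locally constant, and hence constant. Evaluating at a point $s\in R_i$ shows that $k_i\geq1$.

Let $\Gamma^i$ be the set $\Gamma_{k_i}$ formed with $R_i$ in place of $R$. A point lies in $\Gamma^i$ exactly if it lies in $\Gamma_k$ and the indices tied at the $k$-th value belong to $R_i$. Thus $\Gamma_k$ is the disjoint union of $\Gamma^1$ and $\Gamma^2$.

If $k_1=n_1$, then $\Gamma^1$ is empty and $k_2<n_2$. By induction, $b_0(X_k)\leq\Phi(n-n_1,k-n_1)$. This is at most $\Phi(n,k)$, because
\[
\Phi(a+1,b+1)-\Phi(a,b)=2a+(2b+1)(2h-1)>0\qquad\text{for }1\leq b<a.
\]
The case $k_2=n_2$ is symmetric. Otherwise, apply the Mayer-Vietoris sequence to the open sets $\Sigma\setminus\Gamma^1$ and $\Sigma\setminus\Gamma^2$, which cover $\Sigma$ and intersect in $X_k$. Together with the induction hypothesis, it gives
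\[
b_0(X_k)\leq\Phi(n_1,k_1)+\Phi(n_2,k_2)+2h-1.
\]
This implies \eqref{eq components}, since
\begin{align*}
\Phi(n,k)-\Phi(n_1,k_1)-\Phi(n_2,k_2)&=2k_1(n_2-k_2)+2k_2(n_1-k_1)+4hk_1k_2+2h-2\\
&\geq2h+2.\qedhere
\end{align*}
\end{proof}

\subsection{Fixed radius}

\begin{proof}[Proof of Theorem \ref{theorem fixed}]
Choose one center for each trace on $S$. After increasing $r$ slightly, none of the centers lies on any of the sets $K_s=\{x:d(x,s)=r\}$, $s\in S$. Centers of different traces then lie in different components of the complement of $K=\bigcup_sK_s$.

Let $R\subseteq S$ be non-empty. The Voronoi tessellation of the preimage of $R$ in $\HH^2$ descends to a decomposition of $\Sigma_h$ into $|R|$ convex polygons. Its vertices have degree at least three, so it has at most $3(|R|+2h-2)$ edges by Euler's formula. Along each edge, $d(\cdot,R)$ is the distance in $\HH^2$ to a single point, so it takes the value $r$ at most twice.

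For $R=\{s,t\}$, all points of $K_s\cap K_t$ lie on edges. Hence $|K_s\cap K_t|\leq12h$. For $R=\{s\}$, the polygon has at most $12h-6$ sides, and $K_s$ is the image of its intersection with a circle. Mark the at most $24h-12$ points where this circle meets the sides, the points inside the polygon which map to some other $K_t$, and one further point. These at most $12h(n+1)$ marks cut the circle into as many arcs.

Consequently, $K$ consists of finitely many points and at most $12hn(n+1)$ disjoint open arcs between them. Removing these arcs from the surface one at a time creates at most one new component per arc.
\end{proof}

\section{Coverings of the Boolean Lattice}

\begin{proof}[Proof of Lemma \ref{lemma sawtooth}]
It suffices to treat $m=12\ell^2$, since additional elements can be kept fixed along each sawtooth in all possible ways. Write the ground set as a disjoint union $W\cup Y$ with
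\[
W=\{1,\dots,w\},\quad w=4\ell^2,\qquad Y=\{1,\dots,2\ell\}\times Q,
\]
where $Q$ is a vector space over $\mathbb F_2$ with $4\ell$ elements. We call the elements of $Q^{2\ell}$ \emph{colors}. Their number is $N=(4\ell)^{2\ell}=4^\ell w^\ell$.

Fix $j\in\{\ell^2,\ell^2+\ell,\dots,3\ell^2-\ell\}$. The \emph{$j$-th band} consists of the sets $A\subseteq W$ with $j\leq|A|<j+\ell$. Let $M_j=\max_{0\leq a<\ell}\binom w{j+a}$.

{\bf Step 1. Covering a band in every color.} We find $4NM_j/\ell$ sawteeth on $W$ and a coloring of their teeth such that the teeth of each color cover the band.

A \emph{full chain} is a sequence $A_0\subset\dots\subset A_{\ell-1}\subseteq W$ with $|A_a|=j+a$. The number $T$ of full chains is at most $M_jw^{\ell-1}$, and the permutations of $W$ act transitively on them. By \cite{BTK51}, the subsets of $W$ can be partitioned into chains whose sizes are consecutive and symmetric about $w/2$. Each such chain which meets the band meets its largest level. Restricting these chains to the band and extending them to full chains, we obtain a family $\mathcal D$ of $M_j$ distinct full chains which covers the band.

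For each color $\kappa$, let $\mathcal D_\kappa$ be the image of $\mathcal D$ under an independent uniformly random permutation. For a fixed full chain, the number of families $\mathcal D_\kappa$ which contain it is binomial with mean
\[
\mu=NM_j/T\geq4^\ell w.
\]
Next, consider the sequence
\[
P(i\ell+a)=\{i\ell+1,\dots,i\ell+j+a\},\qquad0\leq i,a<\ell.
\]
Since $\ell^2\leq j\leq w-\ell^2$, this is a sawtooth on $W$. Its teeth are $\ell$ distinct full chains. Take its images under $4NM_j/\ell$ independent uniformly random permutations. The number of times a fixed full chain occurs as a tooth is binomial with mean $4\mu$.

By Chernoff's inequality, the first count exceeds $2\mu$ with probability at most $e^{-\mu/3}$, and the second is below $2\mu$ with probability at most $e^{-\mu/2}$. Moreover,
\[
\log(2T)\leq(w+1)\log2+\ell\log w\leq2w<\mu/3.
\]
By a union bound, there is an outcome in which neither event occurs for any full chain. We can then assign to each pair $(\kappa,D)$ with $D\in\mathcal D_\kappa$ its own tooth equal to $D$, and give that tooth the color $\kappa$. Color the remaining teeth arbitrarily.

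{\bf Step 2. Recording the color.} For $B\subseteq Y$, let $\sigma(B)$ be the color whose $b$-th coordinate is $\sum_{(b,v)\in B}v$. The map $\sigma$ is surjective, and linear with respect to the symmetric difference $\triangle$. Each color thus has $2^{|Y|}/N$ preimages.

Let $P$ be one of the sawteeth from Step 1, with tooth colors $\kappa_0,\dots,\kappa_{\ell-1}$. We successively choose disjoint sets $E_1,\dots,E_{\ell-1}\subseteq Y$ with $\sigma(E_i)=\kappa_i-\kappa_{i-1}$, each containing at most two elements of every row $\{b\}\times Q$. If the required increment $\delta$ in a row is zero, we take no element. Otherwise, the row splits into $2\ell$ disjoint pairs $\{v,v+\delta\}$ with sum $\delta$. Fewer than $2\ell$ of its elements have been used before, so one of the pairs is available.

For every $B\in\sigma^{-1}(\kappa_0)$, the sequence
\[
P_B(i\ell+a)=P(i\ell+a)\cup\big(B\,\triangle\,E_1\,\triangle\cdots\triangle\,E_i\big)
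\]
is a sawtooth on $W\cup Y$, because the $E_i$ are disjoint. In total, this gives $4M_j2^{|Y|}/\ell$ sawteeth.

They cover all sets $A\cup B'$ with $A$ in the band and $B'\subseteq Y$. Indeed, $A$ lies in a tooth of color $\sigma(B')$, say the $i$-th tooth of $P$. Then $B=B'\triangle E_1\triangle\cdots\triangle E_i$ satisfies $\sigma(B)=\kappa_0$, and $A\cup B'$ occurs in $P_B$.

{\bf Step 3. Summing over the bands.} For the two central bands $j=2\ell^2-\ell$ and $j=2\ell^2$, we have $M_j\leq\binom w{w/2}\leq2^w/(2\ell)$. For any other band, $M_j$ is at most the average size of a level in the neighboring band towards the center. These neighbors are distinct, so $\sum_jM_j\leq2\cdot2^w/\ell$. So far, we have used at most $8\cdot2^m/\ell^2$ sawteeth.

A set $A\subseteq W$ outside all bands satisfies $\big||A|-w/2\big|\geq\ell^2$. By Chebyshev's inequality, the proportion of such sets is at most $(w/4)/\ell^4=1/\ell^2$. We cover each of the remaining subsets of $W\cup Y$ by a constant sawtooth.
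\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition rankings}]
Let $\ell$ be the largest power of two with $48\ell^2\leq n$ and set $q=\ell^2$. Then $\ell\geq2$ and $\ell^2>n/192$. Split $S$ into four parts $S_i$ whose sizes differ by at most one. By Lemma \ref{lemma sawtooth}, the subsets of $S_i$ are covered by a family $\mathcal P_i$ of at most $9\cdot2^{|S_i|}/\ell^2$ sawteeth.

For a sawtooth $P$, define
\[
P^+(p)=P(p)\cap P(q-1),\qquad P^-(i)=P(i\ell)\setminus P(q-1).
\]
Elements of $P(q-1)$ never leave. All other elements never enter, and can only leave between teeth. Hence $P^+$ is increasing, $P^-$ is decreasing, and $P(p)=P^+(p)\cup P^-(\lfloor p/\ell\rfloor)$. We extend $P^-$ by $P^-(0)$ for $i<0$ and by $\emptyset$ for $i\geq\ell$.

Given two sawteeth $P,R$ and an integer $0\leq b\leq2\ell-2$, there is a function $\theta[P,R,b]:S\to\{0,\dots,q\}$ with
\[
\{\theta[P,R,b]\leq p\}=P^+(p)\cup R^-\big(b-\lfloor p/\ell\rfloor\big)\qquad\text{for }0\leq p<q,
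\]
since the right-hand side increases with $p$. If $\lfloor p/\ell\rfloor+\lfloor p'/\ell\rfloor=b$, then
\begin{equation}\label{eq pair}
\{\theta[P,R,b]\leq p\}\cup\{\theta[R,P,b]\leq p'\}=P(p)\cup R(p').
\end{equation}
Let $\mathcal T$ have the entry
\[
\big(\theta[P_1,P_2,b],\ \theta[P_2,P_1,b],\ \theta[P_3,P_4,b'],\ \theta[P_4,P_3,b'],\ \tau\big)
\]
for each choice of $P_i\in\mathcal P_i$, of $0\leq b,b'\leq2\ell-2$ and of an integer $\tau$ with $|\tau-(b-b')\ell|<2\ell$. Let $\Theta$ be the set of functions which occur. Then
\[
|\mathcal T|\leq\frac{9^4\,2^n}{\ell^8}\,(2\ell)^2\,4\ell=O\left(\frac{2^n}{n^{5/2}}\right),\qquad|\Theta|\leq4\ell\big(|\mathcal P_1||\mathcal P_2|+|\mathcal P_3||\mathcal P_4|\big)=O(2^{n/2}).
\]
Given $A\subseteq S$, write $A\cap S_i=P_i(p_i)$ and choose
\[
b=\lfloor p_1/\ell\rfloor+\lfloor p_2/\ell\rfloor,\qquad b'=\lfloor p_3/\ell\rfloor+\lfloor p_4/\ell\rfloor,\qquad\tau=p_1+p_2-p_3-p_4.
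\]
These values are admissible, and \eqref{eq representation} follows from \eqref{eq pair}. Finally, $b'\ell\leq p_3+p_4<b'\ell+2\ell$, and $2\ell\leq\sqrt n$.
\end{proof}

\section{VC-dimension: Extremal Surfaces}

\subsection{Building blocks}

Let $\eps>0$. We use three kinds of compact orientable hyperbolic surfaces, all of whose boundary components are geodesics of length $\eps$. Gluing such pieces along their boundaries gives a smooth hyperbolic surface \cite[Chapter 3]{Bus92}.

{\bf Junctions.} A junction is any such surface of genus one. It can be assembled from pairs of pants for any number $b\geq1$ of boundary components, and has Euler characteristic $-b$.

{\bf Cables.} Take a pair of pants with boundary lengths $\eps,t,t$ and double it along the two boundaries of length $t$. The result has Euler characteristic $-2$. We call it a cable, and call the distance $D$ between its two boundaries its length. The formula for right-angled hexagons \cite[Theorem 2.4.1]{Bus92} gives $\cosh(D/2)=\coth(\eps/4)\coth(t/2)$. For fixed $\eps$, there are thus cables of every sufficiently large length.

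{\bf Switches.} By \cite[Section 2.3]{Bus92}, there is a hyperbolic quadrilateral with three right angles and an angle $\pi/4$ at a vertex $o$, in which one of the sides not containing $o$ has length $\eps/4$. Both sides containing $o$ have length at least $\operatorname{arcosh}(1/\sin(\pi/4))>1/2$. Eight reflected copies around $o$ form a convex right-angled octagon which contains the disk of radius $1/2$ about $o$. Four alternate sides have length $\eps/2$. They lie at a common distance $\rho$ from $o$, in the directions
\[
v_1=(1,0),\quad v_2=(-1,0),\quad v_3=(0,1),\quad v_4=(0,-1).
\]
A switch is the double of the octagon along its other four sides. It has Euler characteristic $-2$ and boundary components $\beta_1,\dots,\beta_4$.

\begin{lemma}\label{lemma switch}
If $|\xi|<1/2$ and $x=\exp_o\xi$, then distances within the switch satisfy
\[
\big|d(x,\beta_i)-\rho+\langle\xi,v_i\rangle\big|\leq|\xi|^2/2.
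\]
\end{lemma}

\begin{proof}
Folding the switch onto the octagon does not increase lengths, so $d(x,\beta_i)$ is the distance to the corresponding side of the octagon. As the octagon is convex and right-angled, this equals the distance $\delta(x)$ in $\HH^2$ to the line through that side. We have $\delta(o)=\rho$ and $\nabla\delta(o)=-v_i$, and the Hessian of $\delta$ has eigenvalues $0$ and $\tanh\delta\leq1$. Apply Taylor's theorem along the geodesic from $o$ to $x$.
\end{proof}

\subsection{Hyperbolic surfaces}

\begin{proof}[Proof of the first two claims in Theorem \ref{theorem construction}]
Take $S,q,\Theta,\mathcal T$ from Proposition \ref{proposition rankings} and set $\eta=1/(8q^2)$ and $\eps=\eta/20$.

{\bf Step 1. Assembly.} We use
\begin{itemize}
\item a switch for each entry of $\mathcal T$,
\item two junctions $J_\theta^-$ and $J_\theta^+$ for each $\theta\in\Theta$, glued along one boundary component $\nu_\theta$, and
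\item a junction $J_s$ with a marked interior point $x_s$ for each $s\in S$.
\end{itemize}
Every junction has one further boundary component for each of the cables below which ends there. Fix these pieces, and then choose a large number $L$. In the next two formulas, distances are measured within the respective junction.

For the switch of $(\theta_1,\dots,\theta_4,\tau)$ and $i=1,\dots,4$, connect $\beta_i$ to a boundary component $\beta$ of $J_{\theta_i}^-$ by a cable of length
\[
L-\rho+t_i-d(\beta,\nu_{\theta_i}),\qquad\text{where }t_1=-\eta\tau,\quad t_2=t_3=t_4=0.
\]
For all $\theta\in\Theta$ and $s\in S$, connect a boundary component $\beta'$ of $J_\theta^+$ to a boundary component $\beta''$ of $J_s$ by a cable of length
\[
L+\eta\,\theta(s)-d(\nu_\theta,\beta')-d(\beta'',x_s).
\]
Glue compatibly with orientations. The resulting closed hyperbolic surface is connected and orientable. The switches, cables and junctions contribute
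\[
2|\mathcal T|,\qquad8|\mathcal T|+2n|\Theta|,\qquad4|\mathcal T|+(2n+2)|\Theta|
\]
to the negative of its Euler characteristic. Its genus is therefore
\[
1+7|\mathcal T|+(2n+1)|\Theta|=O(2^n/n^{5/2}).
\]
Any larger genus is obtained by using a surface of higher genus in place of one $J_s$ from the start.

{\bf Step 2. Distances.} Let $x=\exp_o\xi$ with $|\xi|<1/2$ lie in the switch of $(\theta_1,\dots,\theta_4,\tau)$ and let $s\in S$. Set
\[
D_i=2L+d(x,\beta_i)-\rho+t_i+\eta\,\theta_i(s),
\]
where $d(x,\beta_i)$ is measured within the switch. We claim that, for large $L$,
\begin{equation}\label{eq distance}
\min_iD_i\leq d(x,x_s)\leq\min_iD_i+\tfrac52\eps.
\end{equation}

The route through $\beta_i$ visits six pieces: the switch, a cable, $J_{\theta_i}^-$, $J_{\theta_i}^+$, another cable and $J_s$. The distances across these pieces add up to $D_i$. Shortest paths in the six pieces can be linked by five arcs along the gluing curves, each of length at most $\eps/2$. This proves the upper bound.

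For the lower bound, let $\gamma$ be a minimizing geodesic from $x$ to $x_s$. We first observe that $\gamma$ meets each gluing curve at most once. By the collar theorem \cite[Theorem 4.1.1]{Bus92}, such a curve has an embedded collar of width $\operatorname{arsinh}(1/\sinh(\eps/2))>\eps$ on each side. A minimizing segment between two points of the curve has length at most $\eps/2$, so it stays in the collar. Projection onto the curve strictly shortens any such segment which leaves the curve. Thus, if $\gamma$ met the curve twice, it would be contained in it, which is impossible as $x$ is not on the curve.

It follows that $\gamma$ runs through every cable it enters. As $L\to\infty$ with all other pieces fixed, the cables have length $L+O(1)$ and $\gamma$ has length at most $2L+O(1)$. For large $L$, it therefore enters at most two cables. This forces $\gamma$ to follow one of the four routes above, so its length is at least $\min_iD_i$.

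{\bf Step 3. Shattering.} Let $A\subseteq S$ be represented as in \eqref{eq representation}. In the corresponding switch, take $x=\exp_o\xi$ with
\[
\xi=\eta\,(c-p_2,\ c-p_4),\qquad c=\frac{p_3+p_4}2.
\]
The relation $p_1+p_2-p_3-p_4=\tau$ gives $t_i-\langle\xi,v_i\rangle=\eta(c-p_i)$ for all four $i$. Moreover, $|\xi|^2/2\leq\eta^2q^2=\eta/8$, so that $|\xi|<1/2$, and $\frac52\eps=\eta/8$. By Lemma \ref{lemma switch} and \eqref{eq distance},
\[
\Big|d(x,x_s)-2L-\eta c-\eta\min_i\big(\theta_i(s)-p_i\big)\Big|\leq\frac\eta4\qquad\forall\,s\in S.
\]
The minimum is at most $0$ if $s\in A$ and at least $1$ otherwise. Hence the ball about $x$ of radius $2L+\eta c+\eta/2$ contains $x_s$ if and only if $s\in A$. This proves the first claim.

{\bf Step 4. Fixed radius.} Each entry of $\mathcal T$ is used with at most $\sqrt n$ values of $c$. Repeat the construction with a separate switch for each entry and each of these values, and shorten the four cables at that switch by $\eta c$. All balls in Step 3 now have radius $2L+\eta/2$, and the genus is $O(\sqrt n\,|\mathcal T|+n|\Theta|)=O(2^n/n^2)$. This proves the second claim.
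\end{proof}

\subsection{Graphs and conformal metrics}

As in \cite[Appendix C]{DBMMW26}, we choose a conformal factor under which shortest routes essentially follow a prescribed graph. Here the graph has to lie on the given surface, and the first claim provides one.

\begin{proof}[Proof of the last two claims in Theorem \ref{theorem construction}]
By the first claim, an $n$-point set $S\subseteq\Sigma_h$ is shattered by balls of some Riemannian metric. For $A\subseteq S$, let $y_A$ and $r_A$ be the center and radius of a ball with trace $A$ such that no point of $S$ has distance exactly $r_A$ from $y_A$. Take the graph of Lemma \ref{lemma graph} for these centers and fix $R>\max_Ar_A$. At each $y_A$, attach a short new geodesic edge in an unused direction, with free endpoint $z_A$, and give it weight $R-r_A$. Finally, divide all weights by $R$. The resulting embedded graph $G$ satisfies
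\begin{equation}\label{eq unit}
d_G(z_A,s)<1\quad\text{if }s\in A,\qquad d_G(z_A,s)>1\quad\text{if }s\notin A.
\end{equation}

{\bf Third claim.} The strict inequalities \eqref{eq unit} survive a small perturbation to rational weights. Multiply by a common denominator and subdivide the edges into unit edges.

{\bf Fourth claim.} Let $g$ be any Riemannian metric on $\Sigma_h$. On each edge $e=vv'$ of $G$, choose a smooth monotone function $\psi_e$ which equals $0$ near $v$ and $1$ near $v'$. For $s\in S$, define $\phi_s$ on $e$ by
\[
\phi_s=d_G(v,s)+\big(d_G(v',s)-d_G(v,s)\big)\psi_e.
\]
Extend $\phi_s$ to a thin neighborhood of $G$, as a constant near each vertex and by $g$-nearest point projection along the edges. Multiplying by a cut-off function which equals $1$ near $G$, we obtain a smooth function on $\Sigma_h$.

Let $m=\max_s|\nabla\phi_s|_g$. Along an edge $e$ of weight $w_e$, the gradients are tangential. Hence $m\leq w_e\psi_e'$ there, where the derivative is taken with respect to $g$-arclength. Given $\delta>0$, choose a smooth function $u$ with $m<u<m+\delta$.

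Every $\phi_s$ is $1$-Lipschitz with respect to $u^2g$, and the $u^2g$-length of $e$ is at most $w_e+\delta\operatorname{length}_g(e)$. For all vertices $v$ and all $s\in S$, we conclude that
\[
d_G(v,s)=\phi_s(v)-\phi_s(s)\leq d_{u^2g}(v,s)\leq d_G(v,s)+\delta\operatorname{length}_g(G).
\]
For small $\delta$, the inequalities \eqref{eq unit} thus hold for $d_{u^2g}$, and the unit balls about the points $z_A$ shatter $S$.
\end{proof}

\end{document}
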